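# Active multiple matrix completion with and without confidence sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must complete $K$ matrices of unknown ranks, and at each round it chooses the matrix from which it gets a noisy random entry. The known strategy for this problem loses logarithmic factors and needs entries that are observed twice, from which it builds confidence sets. We show that for the sum of the errors both restrictions can be removed: the minimax rate is attained adaptively even when no entry is ever repeated. For the $\ell_p$ norm of the errors, $1\le p\le\infty$, we determine the price of not knowing the ranks up to universal constants. With repeated entries and matrices of equal size, it amounts to adding $\sqrt{\min(p,\log(eK))}$ to each rank. Without repeated entries, it is a factor $K^{(p-1)/(2p)}$ in the worst case.

## 1 Introduction

We study how to divide a budget of $n$ observations among $K$ matrix completion problems whose difficulties are unknown. For the estimation of several means, difficulty is a variance, which can be learned along the way (Antos et al., 2010). For matrices it is a rank, and many small singular values can go unnoticed while causing a large error.

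Locatelli, Carpentier and Valko (2019) introduced this problem. For $d_k\times d_k$ matrices of ranks $r_k$, their algorithm MALocate keeps the $\ell_p$ norm of the squared Frobenius errors below

$$\frac Cn\big\|(r_kd_k^3\log d_k)_k\big\|_{p/(p+1)}\quad\text{with probability at least } 1-\sum_k\frac{16\log d_k}{d_k}. \tag{1}$$

For $p=\infty$, they prove a lower bound that matches up to the logarithms. To our knowledge, (1) is still the best guarantee for this problem. It is empty when $K$ is comparable to the dimensions.

For a single matrix, the logarithm was removed by Klopp (2015) for sampling without replacement, and by Liu and Weng (2024) for sampling with replacement. A sharper estimator does not settle the active problem, because the learner must also assess its own errors. MALocate does this with the confidence sets of Carpentier et al. (2018), which use repeated entries. The same authors show that without repetitions, and with unknown noise variance, rank-adaptive confidence sets do not exist. Locatelli et al. conclude that their approach cannot be extended to such data.

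In this work, we improve (1) in two ways.

- **With repeated entries, we find the exact adaptive rate for every $p$ and $K$** (Theorems 1 and 3). The factor $\log d_k$ disappears, the bound holds in expectation, and it covers matrices that are only approximately of low rank. A term $\sqrt{\min(p,\log(ek))}$ is added to the rank of the $k$-th largest matrix. This term is unavoidable, although it is absent when the ranks are known.
- **Without repeated entries, adaptation is still free for $p=1$** (Theorem 2). For general $p$, a single strategy loses at most a factor $K^{(p-1)/(2p)}$, and every strategy loses this much on some problem (Theorem 4).

## 2 Multiple matrix completion setting

### 2.1 Two observation models

We write $\|A\|$, $\|A\|_F$, $\|A\|_\star$ and $\|A\|_{(m)}$ for the operator, Frobenius, nuclear and Schatten-$m$ norms, and $\|A\|_\infty$ for the largest absolute entry. The letters $c,C$ denote positive universal constants that may change from line to line.

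Let $M\in\mathbb R^{d\times d}$. Entries and responses are bounded by $1$; any other known bound multiplies all losses by its square. The noise distribution is unknown and may depend on the entry.

In the **trace-regression model**, queries return i.i.d. pairs $(X,Y)$, where $X$ is uniform on $\{e_ie_j^{\mathsf T}\}$ and $\mathbb E[Y\mid X]=\langle X,M\rangle$. Independent noise that is not identically distributed reduces to this case by unbiased random rounding of $Y$ to $\pm1$.

In the **single-observation model**, there is one table $\mathbf Y$ with independent entries and $\mathbb E\mathbf Y=M$. Each query reveals a uniformly chosen entry among those not yet seen. This is the sequential form of the Bernoulli model.

### 2.2 Active multiple matrix completion

There are $K$ matrices $M^k$, with independent observations, numbered so that $d_1\ge\dots\ge d_K$. The learner makes at most $n$ queries, each to a matrix chosen from the past data. Its loss is

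$$\mathcal L_n^p=\Big\|\big(\|\widehat M^k-M^k\|_F^2\big)_{k\le K}\Big\|_p,\qquad p\in[1,\infty].$$

For integers $1\le r_k\le d_k$, let $\mathcal P(r)$ be the class of problems with $\operatorname{rank}M^k\le r_k$ for all $k$. We set

$$\rho=\frac p{p+1},\quad h_k=r_kd_k^3,\quad H(r)=\|h\|_\rho,\quad \ell_k=\min\{p,\log(ek)\},\quad m_k=\lceil d_k\log(ed_k)\rceil,$$

with $\rho=1$ and $1/p=0$ when $p=\infty$. For a positive vector $b$, define $w_k(b)=b_k^\rho/\sum_jb_j^\rho$. Then

$$\frac{b_k}{n\,w_k(b)}=w_k(b)^{1/p}\,\frac{\|b\|_\rho}n. \tag{2}$$

Thus, if $T$ samples give error $b_k/T$ on matrix $k$, the allocation $nw_k(b)$ has loss $\|b\|_\rho/n$.

## 3 The Pairs and Cycles algorithms

Both algorithms use the doubling schedule of MALocate, and neither needs to know $n$. Matrix $k$ is processed in *stages* of sizes $T=m_k,2m_k,4m_k,\dots$. Each stage returns an estimator and an index.

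> 1. Set $I_k=\infty$ for all $k$.
> 2. Choose a $k$ with largest $I_k$ and run its next stage.
> 3. If the returned index is below $I_k$, replace $I_k$ by it and store the returned estimator.
> 4. Repeat steps 2 and 3 until the budget ends or all $I_k$ vanish. Discard an unfinished stage and output the stored estimators.

We now describe a stage, dropping $k$ from the notation. For a batch of $T$ samples, put

$$Z=\frac{d^2}T\sum_{i\le T}Y_iX_i,\qquad \tau^2=\frac{d^3}T,\qquad\lambda=C_\lambda\tau,$$

where $C_\lambda$ is a sufficiently large universal constant.

### 3.1 Pairs, for the trace-regression model

Pairs takes $p$ and parameters $x_k\ge1$ as input. Let $\gamma_k=d_k^3\sqrt{x_k}+d_k^2x_k$.

**Computing the estimator.** We use the estimator of Koltchinskii et al. (2011) on a box:

$$\widehat M=\operatorname*{arg\,min}_{\|A\|_\infty\le1}\ \|A-Z\|_F^2+2\lambda\|A\|_\star.$$

**Estimating the error.** We modify the statistic of Carpentier et al. (2018) so that it stays accurate for $T>d^2$. Let $\nu=T/(2d^2)$, $J=\lceil\nu/2\rceil$ and $\pi=\mathbb P(\mathrm{Poi}(\nu)\ge J)$. Draw two independent $\mathrm{Poi}(T/2)$ numbers. If either exceeds $T$, set $\widehat R=4d^2$. Otherwise request two batches of these sizes.

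If entry $a$ occurs at least $J$ times in the first batch, let $G_a=(\overline Y_a-\widehat M_a)/\pi$, where $\overline Y_a$ averages its first $J$ responses. Otherwise let $G_a=0$. Define $G'$ likewise from the second batch. Let $\widehat R$ be $\langle G,G'\rangle$ clipped to $[0,4d^2]$.

**The sampling criterion.** Put $B=\widehat R+\gamma/T$. As in MALocate, the index is $BT^{-1/p}$. A stage costs at most $3T$ queries.

### 3.2 Cycles, for the single-observation model

A uniform draw with replacement *from the table* costs at most one query. If $N$ entries have been seen, reuse a uniformly chosen one with probability $N/d^2$, and otherwise make a query. All batches below consist of such draws, so they are independent given $\mathbf Y$. A reused entry carries the same noise as before.

**Computing the estimator.** We use a matrix Dantzig selector (Candès and Plan, 2011) on a box:

$$\widehat M\in\arg\min\{\|A\|_\star:\ \|A\|_\infty\le1,\ \|A-Z\|\le\lambda\},$$

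with $\widehat M=0$ if the program is infeasible.

**Estimating the error.** Schatten norms can be estimated by counting cycles (Kong and Valiant, 2017; Khetan and Oh, 2019). We apply this idea to the residual. Define

$$Q(A^1,A^2,A^3,A^4)=\sum_{i\ne i',\,j\ne j'}A^1_{ij}A^2_{i'j}A^3_{i'j'}A^4_{ij'},\qquad Q(A)=Q(A,A,A,A).$$

From four new batches of size $T$, compute $Q(Z_1-\widehat M,\dots,Z_4-\widehat M)$. Let $\widehat Q$ be the median of seven such values, clipped to $[0,16d^4]$.

**The sampling criterion.** Put $B=\widehat Q^{1/2}+\tau^2$. The index is $B/d^{3/2}$, which does not depend on $p$. The first stage with $T\ge d^2$ is instead *final*: it reads the whole table, uses $Z=\mathbf Y$ and $\lambda=C_\lambda\sqrt d$, and returns index $0$. A stage costs at most $29T$ queries.

## 4 Analysis

We first bound the losses of the two algorithms and then give the matching lower bounds.

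### 4.1 Upper bounds on the loss

For arbitrary matrices, define the loss of the best fixed allocation by

$$f_k(T)=\min_{\|A\|_\infty\le1}\Big\{\|A-M^k\|_F^2+\frac{\operatorname{rank}(A)\,d_k^3}T\Big\}+\frac{\gamma_k}T,\qquad \Phi=\inf_{t_k>0,\ \sum t_k\le n}\big\|(f_k(t_k))_k\big\|_p.$$

**Theorem 1.** *Consider the trace-regression model with $n\ge24\sum_km_k$.*

*(i) Pairs satisfies $\mathcal L_n^p\le C\Phi$ with probability at least $1-\sum_ke^{-x_k}$.*

*(ii) If $x_k\ge\ell_k$ for all $k$, then $\mathbb E\mathcal L_n^p\le C\Phi$. In particular, with $x_k=\ell_k$, on every class $\mathcal P(r)$,*

$$\mathbb E\mathcal L_n^p\le \frac{C\|b^+\|_\rho}n,\qquad b_k^+=(r_k+\sqrt{\ell_k})\,d_k^3+\ell_kd_k^2.$$

*(iii) If $r$ is known, a fixed allocation achieves on $\mathcal P(r)$*

$$\mathbb E\mathcal L_n^p\le \frac{C\|b^\circ\|_\rho}n,\qquad b_k^\circ=r_kd_k^3+\ell_kd_k^2.$$

The proof is in Appendix A. The proof of (1) assumes $n\ge48\sum_kd_k\log d_k$ and $d_k\ge55$, which implies our budget condition. With $x_k=\log d_k$, part (i) already improves (1): it replaces $r_k\log d_k$ by $r_k+\sqrt{\log d_k}$ and has a smaller failure probability. For fixed $p<\infty$, part (ii) gives the rate $H(r)/n$ with no logarithm, however large $K$ is.

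Next, we remove the need for repeated entries.

**Theorem 2.** *Consider the single-observation model with $n\ge116\sum_km_k$. For every $p$ and $r$, with $q=\min(p,2)$, Cycles satisfies on $\mathcal P(r)$*

$$\mathbb E\mathcal L_n^p\le C\,\frac{\|\sqrt h\|_1\|\sqrt h\|_q}n+C\|(r_kd_k)_k\|_q\le C K^{\frac{p-1}{2p}}\,\frac{H(r)}n+C\|(r_kd_k)_k\|_q.$$

The proof is in Appendix B. The exponent is $1/2$ for $p=\infty$. The last term reflects the error that remains after a whole table has been read.

The argument rests on two inequalities for $D=M-\widehat M$:

$$\|D\|_{(4)}^2\le C\sqrt r\,d^3/T,\qquad \|D\|_F^2\le C\sqrt r\,\|D\|_{(4)}^2.$$

By the first, Cycles brings every index down to order $\|\sqrt h\|_1/n$. By the second, the error on matrix $k$ is then at most of order $\sqrt{h_k}\|\sqrt h\|_1/n$. The learner cannot turn this into a confidence set, since $r_k$ is unknown. However, by (2), this is exactly the error that the ideal allocation for $p=1$ leaves on matrix $k$.

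### 4.2 Lower bounds

Since errors are bounded, a lower bound of order $1/n$ needs a condition on the budget. We call $n$ *large for $b$* if

$$n\,w_k(b)\ge b_k\log(ed_k)/d_k^2\quad\text{for all }k. \tag{3}$$

This says that the target error per entry of matrix $k$ is at most $1/\log(ed_k)$.

Let $\mathcal P^+(r)$ be the union of the classes $\mathcal P(r')$ with $H(r')\le C_0H(r)$, where $C_0$ is a large universal constant. On this class, the learner knows the order of the total complexity but not its division among the matrices.

**Theorem 3.** *The following hold for every strategy, even one that depends on $r$.*

*(i) In the trace-regression model, if $n$ is large for $b^+$, then $\sup_{\mathcal P^+(r)}\mathbb P(\mathcal L_n^p\ge c\|b^+\|_\rho/n)\ge c$.*

*(ii) In the same model, if $n$ is large for $b^\circ$, then $\sup_{\mathcal P(r)}\mathbb P(\mathcal L_n^p\ge c\|b^\circ\|_\rho/n)\ge c$.*

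*(iii) In the single-observation model, if $p=1$ and $n$ is large for $h$, then $\sup_{\mathcal P(r)}\mathbb E\mathcal L_n^1\ge c\big(H(r)/n+\sum_kr_kd_k\big)$.*

The proof is in Appendix C. Note that $\|a+b\|_\rho\le2(\|a\|_\rho+\|b\|_\rho)$. Under the budget conditions, the minimax risk in the trace-regression model is therefore of order $\|b^+\|_\rho/n$ on $\mathcal P^+(r)$ and $\|b^\circ\|_\rho/n$ on $\mathcal P(r)$. Likewise, Cycles is minimax optimal for $p=1$.

For example, take $p=\infty$, $d_k=d\ge\log K$, and ranks summing to at most $C_0K$. A learner who is told the ranks has risk $O(Kd^3/n)$. Otherwise the minimax risk is of order $Kd^3\sqrt{\log(eK)}/n$. Locatelli et al. (2019, Remark 4) suggest that a sharper estimator would make their strategy match their lower bound exactly. In our bounded-response model, no strategy does so uniformly in $K$.

Finally, the power of $K$ in Theorem 2 is optimal.

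**Theorem 4.** *For every $K$ there is $d_0$ such that the following hold in the single-observation model, for all $p$, whenever $d_k=d\ge d_0$ for all $k$ and $116\sum_km_k\le n\le d^2$.*

*(i) If $r$ is known, a fixed allocation has $\mathbb E\mathcal L_n^p\le CH(r)/n$ on $\mathcal P(r)$.*

*(ii) For every strategy there is $r$ such that $\sup_{\mathcal P(r)}\mathbb E\mathcal L_n^p\ge cK^{\frac{p-1}{2p}}H(r)/n$.*

The proof is in Appendix D. In this regime $\|(r_kd)_k\|_q\le H(r)/n$, so Theorem 2 matches part (ii).

## 5 Conclusion and discussion

We determined the cost of unknown ranks in active multiple matrix completion. For the sum loss, optimal allocation does not require adaptive confidence sets. For larger $p$, repeated entries reduce the cost from a power of $K$ to at most $\sqrt{\log(eK)}$.

Our lower bounds use binary responses, whose variance depends on the entry, and we do not claim them for noise of known variance. Theorem 4 is a worst case over ranks, for large $d$. The finer trade-offs between rank vectors in that model remain open. We have not optimized the constants or tested the algorithms numerically.

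## Appendix A. Upper bound for Pairs

Besides the inequalities of Hoeffding and Bernstein, we use four known results.

**(F1)** Talagrand's inequality (Boucheron et al., 2013, Chapter 12). Let $S=\sup_g\sum_ig(\xi_i)$, with i.i.d. $\xi_i$ and a separable class of centered functions satisfying $|g|\le b$ and $\sum_i\operatorname{Var}g(\xi_i)\le\sigma^2$. Then $S\le2\mathbb ES+C(\sigma\sqrt x+bx)$ with probability at least $1-e^{-x}$.

**(F2)** Bandeira and van Handel (2016, Theorem 3.1 and Corollary 3.2). If the rows and columns of $A\in\mathbb R^{d\times d}$ have Euclidean norm at most $\sigma$, and $\varepsilon_{ij}$ are independent uniform signs, then $\mathbb E\|(\varepsilon_{ij}A_{ij})\|\le C(\sigma+\|A\|_\infty\sqrt{\log(ed)})$.

**(F3)** Rosenthal's inequality (Boucheron et al., 2013, Chapter 15). For independent $\xi_j\ge0$ and $s\ge2$, $\|\sum_j\xi_j\|_{L^s}\le C(\sum_j\mathbb E\xi_j+s\|\max_j\xi_j\|_{L^s})$.

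**(F4)** Vershynin (2018, Theorem 4.4.5). A matrix with at most $d$ rows and columns, and independent centered entries bounded by $2$, has norm at most $C\sqrt{d+x}$ with probability at least $1-e^{-x}$.

We also use the standard inequality

$$\|A\|_\star-\|A+D\|_\star\le\sqrt{8\operatorname{rank}A}\,\|D\|_F-\|D\|_\star. \tag{4}$$

It follows by splitting $D$ into its part orthogonal to the row and column spaces of $A$ and a remainder of rank at most $2\operatorname{rank}A$.

### A.1 One stage

Throughout, $T\ge d\log(ed)$ and $v=d^2/T$.

**Lemma 1.** *For i.i.d. pairs with $X_i$ uniform and $|Y_i|\le1$, we have $\mathbb E\|Z-\mathbb EZ\|\le C\tau$.*

*Proof.* By symmetrization and contraction, the left side is at most $2v\,\mathbb E\|\sum_{i\le T}\varepsilon_iX_i\|$. The last expectation is nondecreasing in the number of terms, and $\mathbb P(\mathrm{Poi}(T)\ge T)\ge1/2$. It is therefore at most $2\mathbb E\|P\|$, where $P$ is the sum with $\mathrm{Poi}(T)$ terms. The entries of $P$ are i.i.d. and symmetric, with variance $\omega=T/d^2$ and $\mathbb Ee^{\theta P_{ij}}=e^{\omega(\cosh\theta-1)}$.

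Let $L=\log(ed)\le\omega d$. Take $\theta=L/2$ if $\omega\le d^{-1/2}$, and $\theta=\min(1,\omega^{-1/2})$ otherwise. In both cases $\mathbb Ee^{\theta|P_{ij}|}\le C$ and $L^3/\theta^2\le C\omega d$. Hence

$$\big\|\max_{ij}P_{ij}^2\big\|_{L^{s}}\le CL^2/\theta^2\le C\omega d/L\qquad\text{for }s=2L.$$

By (F3), each squared row or column norm has $L^s$ norm at most $C\omega d$. The same holds for their maximum, since $(2d)^{1/s}\le C$. Applying (F2) given $(|P_{ij}|)$ yields $\mathbb E\|P\|\le C\sqrt{\omega d}$, and $v\sqrt{\omega d}=\tau$. ∎

**Lemma 2.** *For $x\ge1$, with probability at least $1-e^{-x}$, the estimator of Pairs satisfies, for all $A$ with $\|A\|_\infty\le1$,*

$$\|\widehat M-M\|_F^2\le C\big(\|A-M\|_F^2+\operatorname{rank}(A)\tau^2+vx\big).$$

*Proof.* Let $W=Z-M$. By Lemma 1, we may assume $\lambda\ge8\mathbb E\|W\|$. Let $S$ be the supremum of $\langle W,D\rangle$ over

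$$\|D\|_\infty\le2,\qquad\|D\|_F\le\eta,\qquad\lambda\|D\|_\star\le\eta^2.$$

Then $\mathbb ES\le\eta^2/8$. By (F1), $S\le\eta^2/4+C(\eta\sqrt{vx}+vx)$ with probability at least $1-e^{-x}$. This is at most $\eta^2/2$ when $\eta^2$ is a large constant times $vx$. On this event, rescaling gives, for every $D$ with $\|D\|_\infty\le2$,

$$\langle W,D\rangle\le\tfrac12\big(\eta^2+\eta\|D\|_F+\lambda\|D\|_\star\big).$$

For $D=\widehat M-A$, first-order optimality gives $\langle\widehat M-Z,D\rangle\le\lambda(\|A\|_\star-\|\widehat M\|_\star)$. Since $\widehat M-Z=D+(A-M)-W$, inequality (4) yields

$$\|D\|_F^2\le\big(\|A-M\|_F+\lambda\sqrt{8\operatorname{rank}A}+\eta/2\big)\|D\|_F+\eta^2/2.$$

Solve for $\|D\|_F$ and use the triangle inequality. ∎

**Lemma 3.** *Let $R=\|\widehat M-M\|_F^2$ and $x\ge1$. Given $\widehat M$, with probability at least $1-e^{-x}$,*

$$|\widehat R-R|\le R/2+C(d^3\sqrt x+d^2x)/T.$$

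*Proof.* A failure probability $Ce^{-x}$ suffices, after rescaling $x$. Since $R,\widehat R\in[0,4d^2]$, we may assume $d\sqrt x+x\le T/6$. A Poisson size then exceeds $T$ with probability at most $2e^{-T/6}\le2e^{-x}$, so we may analyze untruncated Poisson batches. For these, all the $G_a,G_a'$ are independent, with mean $D_a=M_a-\widehat M_a$. Clipping only reduces the error.

If $\nu\le2$, then $J=1$ and $\pi\ge\nu/3$. Also $|G_aG_a'|\le4/\pi^2$ and $\mathbb E(G_aG_a')^2\le16/\pi^2$. Bernstein's inequality bounds the deviation by

$$C\Big(\frac{d\sqrt x}\pi+\frac x{\pi^2}\Big)\le C\,\frac{d^3\sqrt x}T\Big(1+\frac{d\sqrt x}T\Big)\le C\,\frac{d^3\sqrt x}T.$$

If $\nu>2$, then $1-\pi\le e^{-\nu/8}$ and $\pi\ge c$. Let $\iota_a$ indicate that $a$ occurs at least $J$ times. Then

$$\xi_a:=G_a-D_a=(\iota_a/\pi-1)D_a+\iota_a(\overline Y_a-M_a)/\pi.$$

The first term is bounded, and it is at most $Ce^{-\nu/8}$ in absolute value outside an event of probability $e^{-\nu/8}$. Its sub-Gaussian norm is thus at most $C/\sqrt\nu$. The same holds for the second term by Hoeffding's inequality. Hoeffding's and Bernstein's inequalities now give

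$$|\langle G,G'\rangle-R|=|\langle D,\xi+\xi'\rangle+\langle\xi,\xi'\rangle|\le C\sqrt{Rx/\nu}+C(d\sqrt x+x)/\nu.$$

The first term on the right is at most $R/2+Cx/\nu$. ∎

### A.2 Allocation

We regard all stages of each matrix as generated in advance. Let $N_k(\mu)$ be the size of the first stage of matrix $k$ whose index is at most $\mu$.

**Lemma 4.** *Suppose a stage of size $T$ costs at most $\kappa T$. If $2\kappa\sum_kN_k(\mu)\le n$, then all stored indices end at or below $\mu$.*

*Proof.* Otherwise the largest index exceeds $\mu$ throughout the run. Every stage started on matrix $k$ then has size at most $N_k(\mu)$. These stages cost less than $2\kappa\sum_kN_k(\mu)\le n$ in total, so the run could not have ended. ∎

**Lemma 5.** *Let $V_k\ge0$ satisfy $\mathbb P(V_k>y)\le2e^{-4y\ell_k}$ for $y\ge1$. Let $w_k>0$ be deterministic with $\sum_kw_k\le1$. Then for $u\ge1$,*

$$\mathbb P\big(\|(w_k^{1/p}V_k)_k\|_p>2u\big)\le4e^{-3u}.$$

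*Proof.* The $V_k$ with $\ell_k=\log(ek)$ are all at most $u$, except with probability $2\sum_k(ek)^{-4u}\le3e^{-4u}$. This settles $p=\infty$. Every other $k$ has $\ell_k=p$, so

$$\mathbb E(V_k^p-u^p)_+\le2p\int_u^\infty y^{p-1}e^{-4py}\,dy\le e^{-3u}.$$

By Markov's inequality, the sum of $w_k(V_k^p-u^p)_+$ over these $k$ is at most $1$, except with probability $e^{-3u}$. Outside both exceptional events, $\sum_kw_kV_k^p\le u^p+1\le(2u)^p$. ∎

**Proof of Theorem 1.** Let $R_{k,T}$ and $B_{k,T}$ be the error and the value of $B$ at the stage of size $T$. Lemmas 2 and 3, with $x=5ux_k$, give a universal $C_1\ge1$ such that for all $u\ge1$,

$$\mathbb P\big(B_{k,T}>C_1uf_k(T)\big)\le e^{-4ux_k}, \tag{5}$$

$$\mathbb P\big(R_{k,T}>C_1\max\{B_{k,T},u\gamma_k/T\}\big)\le e^{-4ux_k}. \tag{6}$$

*Step 1: a reference allocation.* Choose a feasible $t^0$ with value $\Phi_0\le2\Phi$. Set $t_k=t_k^0/2+(n/2)(f_k(t_k^0)/\Phi_0)^p$, or $t=t^0$ if $p=\infty$. Then $\sum_kt_k\le n$. Since $f_k(T)\le\max(1,T'/T)f_k(T')$ for all $T,T'>0$, we have $f_k(t_k)\le8\Phi(t_k/n)^{1/p}$.

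Let $\overline T_k$ be the smallest stage size that is at least $t_k/48$. Then $\sum_k\overline T_k\le\sum_k(m_k+t_k/24)\le n/12$. Moreover, for a universal $C_2$,

$$f_k(T)T^{-1/p}\le C_2\Phi n^{-1/p}\qquad\text{for all }T\ge\overline T_k. \tag{7}$$

*Step 2: the indices become small.* Fix $u\ge1$, and put $\mu=C_1C_2u\Phi n^{-1/p}$ and $N_k=N_k(\mu)$. Stages are independent, so (5) and (7) give $\mathbb P(N_k\ge2^i\overline T_k)\le e^{-4iux_k}$ for $i\ge1$. Hence $\mathbb E(N_k-\overline T_k)_+\le3e^{-4u}\overline T_k$. By Markov's inequality or a union bound, the event $\mathcal B=\{\sum_kN_k\le n/6\}$ satisfies

$$\mathbb P(\mathcal B^c)\le\min\Big\{3e^{-4u},\ \sum_ke^{-4ux_k}\Big\}.$$

On $\mathcal B$, all stored indices end at or below $\mu$, by Lemma 4.

*Step 3: small indices imply small errors.* Let $S_k$ be the smallest stage size $T$ with $\gamma_k/T\le\mu T^{1/p}$. It is deterministic, and $S_k\le\overline T_k$ by (7). No smaller stage can have index at most $\mu$. Let $V_k$ be the least $y\ge1$ such that

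$$R_{k,T}\le C_1\max\{B_{k,T},\,y\gamma_k/S_k\}\quad\text{for all stage sizes }T\ge S_k.$$

Apply (6) at $T=2^iS_k$, with $2^iy$ in place of $u$. This gives

$$\mathbb P(V_k>y)\le\sum_{i\ge0}e^{-4\cdot2^iyx_k}\le2e^{-4yx_k}.$$

Let $\widehat T_k$ be the size of the stored stage. On $\mathcal B$, its error is at most $C_1\mu(\widehat T_k^{1/p}+V_kS_k^{1/p})$. Since $\sum_k\widehat T_k\le n$,

$$\mathcal L_n^p\le Cu\Phi\Big(1+\big\|((S_k/n)^{1/p}V_k)_k\big\|_p\Big)\quad\text{on }\mathcal B.$$

*Step 4: conclusion.* For (i), take $u=1$. Except with probability $3\sum_ke^{-4x_k}\le\sum_ke^{-x_k}$, the event $\mathcal B$ holds and all $V_k$ equal $1$.

For (ii), Lemma 5 gives $\mathbb P(\mathcal L_n^p>Cu^2\Phi)\le7e^{-3u}$ for every $u\ge1$, and we integrate. On $\mathcal P(r)$ with $x_k=\ell_k$, we have $f_k(T)\le b_k^+/T$, so $\Phi\le\|b^+\|_\rho/n$ by (2).

For (iii), compute the estimator of Pairs from $T_k=m_k+\lfloor nw_k(b^\circ)/2\rfloor$ samples. By Lemma 2, its error is at most $CV_kb_k^\circ/T_k$, with $\mathbb P(V_k>y)\le e^{-4y\ell_k}$ for $y\ge1$. Conclude by (2) and Lemma 5. ∎

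## Appendix B. Upper bound for Cycles

**Lemma 6.** *Let $\operatorname{rank}M\le r$ with $r\ge1$, and let $R=\|\widehat M-M\|_F^2$. At a non-final stage, for every $u\ge1$, with probability at least $1-Cu^{-4}$,*

$$B\le Cu\sqrt r\,\tau^2\qquad\text{and}\qquad R\le C\sqrt r\,(B+u\tau^2)+Crd.$$

*At the final stage, $\mathbb ER^2\le Cr^2d^2$.*

*Proof.* Write $E=\mathbf Y-M$, $D=M-\widehat M$, $F=\mathbf Y-\widehat M=D+E$ and $z=\|D\|_{(4)}^2$. The entries of $E$, $D$ and $F$ are bounded by $2$. At a non-final stage, $v\ge1$ and $\tau^2=vd$.

*Step 1: the estimator.* Given $\mathbf Y$, Lemma 1 and (F1) give $\|Z-\mathbf Y\|\le C(\tau+\sqrt{vx}+vx)$, except with probability $e^{-x}$. For $x=\sqrt{T/d}$, this bound is at most $C\tau$. Together with (F4), this shows that

$$\mathcal A=\{\|E\|\le C\sqrt d,\ \|Z-M\|\le\lambda\}\quad\text{satisfies}\quad\mathbb P(\mathcal A^c)\le2e^{-\sqrt{T/d}}. \tag{8}$$

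On $\mathcal A$, the matrix $M$ is feasible. Thus $\|D\|\le2\lambda$, and (4) gives $\|D\|_\star\le\sqrt{8r}\|D\|_F$. Using $\|D\|_F^2\le\|D\|_\star\|D\|$ and $z\le\|D\|\,\|D\|_F$, we obtain

$$R\le32r\lambda^2,\qquad z\le C\sqrt r\,\tau^2. \tag{9}$$

Hölder's inequality gives $\|D\|_F^2\le\|D\|_\star^{2/3}\|D\|_{(4)}^{4/3}$ and $\|D\|_{(3)}^3\le\|D\|_F\,z$. Consequently,

$$\|D\|_{(m)}^m\le(8r)^{1-m/4}z^{m/2},\qquad m=1,2,3. \tag{10}$$

At the final stage, the same argument gives $R\le Crd$ except with probability $e^{-d}$. Since always $R\le4d^2$, the last claim of the lemma follows.

If $u\ge T/d$, then $u\tau^2\ge d^2$ and the other two claims are trivial. So assume $u<T/d$. Then $\mathbb P(\mathcal A^c)\le Cu^{-4}$, and we work on $\mathcal A$.

*Step 2: the bias.* The matrices $D$ and $E$ are dependent, so we bound their interaction deterministically. For independent uniform signs, $\mathbf 1\{i=i'\}=\mathbb E\,\varepsilon_i\varepsilon_{i'}$. Expanding $(1-\mathbf 1\{i=i'\})(1-\mathbf 1\{j=j'\})$ writes $Q(A^1,\dots,A^4)$ as a signed sum of four terms of the form

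$$\mathbb E\operatorname{tr}\big(SA^1S'(A^2)^{\mathsf T}SA^3S'(A^4)^{\mathsf T}\big),$$

where each of $S,S'$ is the identity or a random diagonal sign matrix.

Now expand $Q(D+E)$ by multilinearity. By Hölder's inequality for Schatten norms, a term with $m\in\{1,2,3\}$ copies of $D$ is at most $4\|D\|_{(m)}^m\|E\|^{4-m}$ in absolute value. Also, $|Q(D)-z^2|$ is at most the sum of the fourth powers of the row and column norms of $D$, hence at most $8d\|D\|_F^2$. By (10) and Young's inequality,

$$|Q(F)-Q(E)-z^2|\le C\sum_{m=1}^3(z^2)^{m/4}(rd^2)^{1-m/4}\le z^2/4+Crd^2. \tag{11}$$

The products of entries of $E$ over distinct rectangles are centered and orthogonal, so $\mathbb EQ(E)^2\le Cd^4$. Hence $|Q(E)|\le u^2d^2\le u^2\tau^4$, except with probability $Cu^{-4}$.

*Step 3: the variance.* Condition on $\mathbf Y$ and the first batch. Then $Z_l-\widehat M=F+W_l$, where the $W_l$ are independent and centered, with covariance at most $v$ times the identity. Expand $Q(F+W_1,\dots,F+W_4)-Q(F)$ into fifteen terms. A term with $j$ random factors has second moment at most $v^j$ times the sum of its squared coefficients. There are three cases.

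- With one random factor, the coefficients are $(FF^{\mathsf T}F)_{ij}+O(d)$. Their squares sum to at most $C(\|F\|_{(6)}^6+d^4)\le C(z^3+d^4)$.
- With two random factors adjacent on the cycle, the coefficients are entries of $FF^{\mathsf T}$ or $F^{\mathsf T}F$ up to $O(1)$, each used at most $d$ times. Their squares sum to at most $C(d\|F\|_{(4)}^4+d^3)\le C(dz^2+d^4)$.
- In every other case, the random factors determine $i,i',j,j'$. There are at most $d^4$ nonzero coefficients, each bounded by $4$.

Here we used $\|E\|_{(m)}^m\le d\|E\|^m$. The mean squared deviation is therefore at most $C\tau^2(z+\tau^2)^3$.

By Chebyshev's inequality, one value differs from $Q(F)$ by more than $z^2/4+u^2\tau^4$ with probability at most $C/u$. For the median to do so, four of the seven values must, which has probability at most $Cu^{-4}$.

*Step 4: conclusion.* Clipping does no harm, since $z^2\le16d^4$. With (11), we get, outside an event of probability $Cu^{-4}$,

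$$|\widehat Q-z^2|\le z^2/2+C(rd^2+u^2\tau^4).$$

Thus $B\le C(z+\sqrt r\,d+u\tau^2)$ and $z\le C(B+\sqrt r\,d+u\tau^2)$. The first claim follows from (9) and $d\le\tau^2$. The second follows from (10) with $m=2$. ∎

**Proof of Theorem 2.** Fix $\mu>0$. By Lemma 6, the index of matrix $k$ at size $T$ exceeds $\mu$ with probability at most $C(\sqrt{h_k}/(\mu T))^4$. If $N_k(\mu)=2T$, then this happens at size $T$. Summing over the dyadic sizes gives

$$\mathbb E(N_k(\mu)-m_k)^3\le\sum_T(2T)^3\min\Big\{1,C\Big(\frac{\sqrt{h_k}}{\mu T}\Big)^4\Big\}\le C\Big(\frac{\sqrt{h_k}}\mu\Big)^3.$$

For $i\ge0$, let $\mu_i=2^i\|\sqrt h\|_1/n$ and $\mathcal B_i=\{58\sum_kN_k(\mu_i)\le n\}$. These events increase with $i$. Since $58\sum_km_k\le n/2$, Minkowski's and Markov's inequalities give $\mathbb P(\mathcal B_i^c)\le C8^{-i}$.

Next, let $S_k$ be the smallest size $T=2^jm_k$ with $d_k^{3/2}/T\le\mu$. A non-final stage with index at most $\mu$ has size at least $S_k$. For $y\ge1$, apply Lemma 6 at each non-final size $2^jS_k$ with $u=2^jy$. The failure probabilities sum to at most $Cy^{-4}$. Hence there is $V_k(\mu)\ge1$, with $\mathbb EV_k(\mu)^2\le C$, such that every non-final stage with index at most $\mu$ has error at most

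$$C\mu\sqrt{h_k}\,V_k(\mu)+Cr_kd_k.$$

Let $R_k^{\rm fin}$ be the error of the final stage. By Lemma 4 and $q\le p$, on $\mathcal B_i$,

$$\mathcal L_n^p\le C\mu_i\big\|(\sqrt{h_k}\,V_k(\mu_i))_k\big\|_q+C\big\|(r_kd_k+R_k^{\rm fin})_k\big\|_q.$$

Since $q\le2$, Minkowski's inequality bounds the $L^2$ norms of the two random norms by $C\|\sqrt h\|_q$ and $C\|(r_kd_k)_k\|_q$. Split the expectation over the events $\mathcal B_i\setminus\mathcal B_{i-1}$, with $\mathcal B_{-1}=\emptyset$. The Cauchy–Schwarz inequality gives

$$\mathbb E\mathcal L_n^p\le C\mu_0\|\sqrt h\|_q\sum_{i\ge0}2^i8^{-i/2}+C\|(r_kd_k)_k\|_q,$$

which is the first bound.

Finally, $1\le2\rho\le q$. Therefore $\|\sqrt h\|_q\le\|\sqrt h\|_{2\rho}$ and $\|\sqrt h\|_1\le K^{1-1/(2\rho)}\|\sqrt h\|_{2\rho}$. The second bound follows because $\|\sqrt h\|_{2\rho}^2=H(r)$ and $1-1/(2\rho)=(p-1)/(2p)$. ∎

## Appendix C. Lower bounds for all losses

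From now on, responses take the values $\pm1$, with mean equal to the entry.

### C.1 Reduction to one matrix

Let $b\in\{h,b^\circ,b^+\}$ satisfy (3). Put $w_k=w_k(b)$ and $t_k=\lceil8nw_k\rceil\le9nw_k$. In the single-observation model, "the first $t_k$ samples" means the whole table if $t_k>d_k^2$.

Given a prior on $M^k$, call $k$ *uncertain* if the posterior after its first $t_k$ samples satisfies

$$\mathbb P\big(\|M^k-A\|_F^2\ge c_1b_k/t_k\ \big|\ \text{samples}\big)\ge c_1\max(e^{-p},w_k)\quad\text{for every }A. \tag{12}$$

**Lemma 7.** *Suppose the priors are independent and each $k$ is uncertain with probability at least $3/4$. Then every strategy has $\mathcal L_n^p\ge c_2\|b\|_\rho/n$ with Bayes probability at least $c_2$, where $c_2>0$ depends only on $c_1$.*

*Proof.* Generate each sample sequence in advance, and let $T_k$ be the number of queries to matrix $k$. The indices with $T_k>t_k$ have total $w$-weight at most $1/8$. By Markov's inequality, with probability at least $1/2$, the uncertain indices have weight at least $1/2$. On that event, the set $\mathcal U$ of uncertain indices with $T_k\le t_k$ has weight at least $3/8$.

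After the run, reveal further samples until $\max(T_k,t_k)$ have been seen from each matrix. Condition on all revealed data and on the internal randomness of the strategy. This fixes $\mathcal U$ and the estimators. The likelihood factorizes over the matrices, so the $M^k$ remain independent. For $k\in\mathcal U$, the posterior is the one in (12).

For $k\in\mathcal U$, let $\zeta_k$ indicate that the error on matrix $k$ is at least $c_1b_k/t_k$. Put

$$S=\sum_{k\in\mathcal U}\min(1,e^pw_k)\,\zeta_k.$$

Since $\min(1,e^pw_k)\max(e^{-p},w_k)=w_k$, we have, conditionally, $\mathbb ES\ge3c_1/8$ and $\operatorname{Var}S\le\mathbb ES$. By the Paley–Zygmund inequality, $S\ge3c_1/16$ with probability bounded below in terms of $c_1$.

For $p<\infty$, we have $\sum_{k\in\mathcal U}w_k\zeta_k\ge e^{-p}S$. Then (2) gives

$$\mathcal L_n^p\ge\frac{c_1\|b\|_\rho}{9n}\,(e^{-p}S)^{1/p}\ge \frac{c_2\|b\|_\rho}n.$$

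For $p=\infty$, it suffices that $S>0$. ∎

### C.2 Matrices that are hard to detect

Let $P=UV^{\mathsf T}$, where $U,V$ are independent and uniform on $\{\pm1\}^{d\times s}$, with $s\le d$. For a large universal $C_3$, define

$$\mathcal E=\Big\{\|U\|\le C_3\sqrt d,\quad\|P\|_\infty\le C_3\sqrt{s\log(ed)},\quad\|P\|_F^2\ge sd^2/2\Big\}.$$

Primes denote independent copies.

**Lemma 8.** *We have $\mathbb P(\mathcal E)\ge1/15$, and $\mathbb P(\mathcal E)\to1$ as $d\to\infty$. There is a universal $\beta_0>0$ such that for $0\le\beta\le\beta_0$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\,e^{\beta\langle P,P'\rangle/d}\big]\le e^{2\beta^2s^2}.$$

*Proof.* By (F4) and Hoeffding's inequality, each of the first two conditions fails with probability at most $1/(50d)$. In terms of columns, $\|P\|_F^2=\sum_{a,b}\langle U_a,U_b\rangle\langle V_a,V_b\rangle$. This has mean $sd^2$ and variance at most $2s^2d^2$. By Cantelli's inequality, the third condition fails with probability at most $8/(8+d^2)$. The claims on $\mathbb P(\mathcal E)$ follow.

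For a uniform sign vector $\varepsilon$ and $0\preceq\Sigma\preceq I/4$, Gaussian linearization gives

$$\mathbb Ee^{\varepsilon^{\mathsf T}\Sigma\varepsilon}\le\det(I-2\Sigma)^{-1/2}\le e^{2\operatorname{tr}\Sigma}. \tag{13}$$

Keep only the constraints on $\|U\|$ and $\|U'\|$, and put $G=U^{\mathsf T}U'$, so that $\|G\|\le C_3^2d$. In terms of rows, $\langle P,P'\rangle=\sum_jV_{j\cdot}G(V'_{j\cdot})^{\mathsf T}$. Integrate $V'$ using $\cosh y\le e^{y^2/2}$, and then $V$ using (13) with $\Sigma=\beta^2GG^{\mathsf T}/(2d^2)$. The result is at most $\exp(\beta^2\|G\|_F^2/d)$.

Now drop the constraint on $U'$, and apply (13) to its $s$ columns with $\Sigma=\beta^2UU^{\mathsf T}/d$. Since $\operatorname{tr}\Sigma=\beta^2s$, the bound follows. Both uses of (13) are valid for small $\beta_0$. ∎

A second-moment bound controls the upper tail of a likelihood ratio, whereas we need its lower tail. We pass from one to the other by reverse hypercontractivity, a tool used for converse bounds by Liu, van Handel and Verdú (2018).

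**Lemma 9.** *Let $\Pi$ be a prior on matrices with $\|M\|_\infty\le1/2$. Let $\Lambda$ be the likelihood ratio of the $\Pi$-mixture against $M=0$, for $t$ trace-regression samples. Then*

$$\mathbb E_0[1/\Lambda]\le\chi:=\mathbb E_{M,M'\sim\Pi}\exp\big(4t\langle M,M'\rangle/d^2\big).$$

*Proof.* Fix the locations and let $g(y)=\mathbb E_\Pi\prod_i(1+2y_i\langle X_i,M\rangle)$ on the uniform cube $\{\pm1\}^t$. Then $g\ge0$ and $\mathbb Eg=1$. Moreover $\Lambda=\mathsf T_{1/2}g$, where $\mathsf T_\theta$ multiplies Fourier coefficients of degree $j$ by $\theta^j$.

Borell's (1982) inequality states that $\|\mathsf T_\theta g\|_{L^a}\ge\|g\|_{L^{a'}}$ for $g\ge0$, $a<a'<1$ and $0\le\theta\le\sqrt{(1-a')/(1-a)}$. With $a=-1$ and $a'=1/2$, it gives $\mathbb E[1/\Lambda]\le(\mathbb E\sqrt g)^{-2}$. By Hölder's inequality, $1\le(\mathbb E\sqrt g)^{2/3}(\mathbb Eg^2)^{1/3}$. Hence $\mathbb E[1/\Lambda]\le\mathbb Eg^2$.

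Averaged over the locations, $\mathbb Eg^2$ equals $\mathbb E_{M,M'}(1+4\langle M,M'\rangle/d^2)^t\le\chi$. ∎

### C.3 Proof of Theorem 3

Take $b=b^+$, $b^\circ$ or $h$ for parts (i), (ii) or (iii), respectively. We choose the prior on $M^k$ according to the largest of the terms $r_kd_k^3$, $\ell_kd_k^2$ and $\sqrt{\ell_k}d_k^3$ that appear in $b_k$. That term is at least $b_k/3$. We drop the subscript $k$ where possible.

*The term $rd^3$ is largest.* We use the block construction of Koltchinskii et al. (2011). Place $\lfloor d/r\rfloor$ copies of one uniform $d\times r$ sign matrix side by side, pad with zero columns, and multiply by $a=\sqrt{c\,rd/t}$. By (3), $a\le1/2$.

Flipping one sign changes the law of the samples by a Kullback–Leibler divergence of at most $Ca^2t/(rd)$. For small $c$, the total variation distance is at most $1/8$. Let $\bar e\le1/2$ be the average, over the $rd$ signs, of the posterior probability of the less likely value. Then $\mathbb E\bar e\ge7/16$, so $\bar e\ge1/4$ with probability at least $3/4$.

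On that event, any guess of the signs is wrong on at least a fraction $1/8$ of them with posterior probability at least $1/8$. Apply this to the signs nearest to $A$. Each wrong sign contributes at least $a^2\lfloor d/r\rfloor$ to $\|M-A\|_F^2$, for a total of at least $a^2d^2/16\ge cb_k/t$. Thus (12) holds. This case is valid in both observation models.

*One of the other terms is largest.* Let $s=\lceil\sqrt\ell\rceil$ and $\alpha=1/(10s)$. Use the prior $(1-\alpha)\delta_0+\alpha\Pi$, with $\Pi$ as follows.

- If $\ell d^2$ is largest, $\Pi$ is the point mass at the constant matrix with entries $\sqrt{\ell/(8t)}\le1/2$. Then $\chi=e^{\ell/2}$.
- If $\sqrt\ell\,d^3$ is largest, then $s\le d$. Let $\Pi$ be the law of $\sqrt{\beta d/(4t)}\,P$ given $\mathcal E$, for a small universal $\beta$. By (3), the entries are bounded by $1/2$. By Lemma 8, $\chi\le225e^{2\beta^2s^2}\le225e^{\ell/2}$.

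In both cases, $\|M\|_F^2\ge cb_k/t$ on the support of $\Pi$. By Lemma 9 and Markov's inequality, $1/(20\chi)\le\Lambda\le20$ with probability at least $9/10$ under $M=0$. Under the full prior, this event has probability at least $0.81$.

On this event, both components of the prior have posterior mass at least $c\alpha/\chi\ge ce^{-\ell}$. Any $A$ is at squared distance at least $cb_k/t$ from $0$ or from the whole support of $\Pi$.

It remains to compare $e^{-\ell_k}=\max(e^{-p},1/(ek))$ with $w_k$. For $k/2\le j\le k$, we have $d_j\ge d_k$ and $\ell_j\ge\ell_k/2$. In the present case this gives $b_j\ge b_k/6$, so $w_k\le12/k$. Hence (12) holds again.

*Conclusion.* For (ii), the priors are supported on $\mathcal P(r)$, and Lemma 7 applies directly.

For (i), put $r_k'=\max(1,\operatorname{rank}M^k)$. Since $\alpha s\le1$, the prior satisfies $\mathbb EH(r')^\rho\le2H(r)^\rho$. It therefore gives mass at most $2C_0^{-1/2}$ to the complement of $\mathcal P^+(r)$. Choose $C_0$ so that this is at most $c_2/2$, and apply Lemma 7.

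For (iii), Lemma 7 gives the term $H(r)/n$. The block prior with $t=d_k^2$ shows that the Bayes risk on matrix $k$ is at least $cr_kd_k$, even when all tables are revealed. Summing over $k$ gives the other term. ∎

## Appendix D. Lower bound without repeated entries

**Proof of Theorem 4.** For (i), compute the estimator of Cycles from $T_k=m_k+\lfloor nw_k(h)/2\rfloor<d^2$ draws. By (8), (9) and (2),

$$\mathbb E\mathcal L_n^p\le CH(r)/n+\sum_k8d^2e^{-\sqrt{T_k/d}}.$$

Since $T_k/d\ge\log d$, for large $d_0$ the last sum is at most $\max_kd^3/T_k\le2H(r)/n$.

For (ii), we hide a single matrix of rank $s$ at squared norm of order $\sqrt s\,d^3/t$. This detection scale is the one found by Carpentier et al. (2018, Theorem 5.2). We prove the version that we need. Set

$$s=\lceil K^{1/\rho}\rceil\le K^2,\qquad t=\min(d^2,\lceil8n/K\rceil),\qquad\beta=\beta_1/\sqrt s,$$

with a small universal $\beta_1$. Let $\Pi$ be the law of $M=\sqrt{\beta d/t}\,P$ given $\mathcal E$. Since $\|P\|_\infty\le s$ and $t\ge d\log d$, we have $\|M\|_\infty\le1$ for large $d_0$. Moreover, $\|M\|_F^2\ge4\epsilon$, where $\epsilon=\beta_1\sqrt s\,d^3/(8t)$.

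*Step 1: $t$ entries do not distinguish $\Pi$ from $0$.* First reveal each entry independently with probability $t/d^2$. The chi-square divergence of the mixture from the null satisfies

$$1+\chi^2=\frac{\mathbb E[\Gamma\,\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}]}{\mathbb P(\mathcal E)^2},\qquad\Gamma=\prod_{i,j}\Big(1+\frac\beta dP_{ij}P'_{ij}\Big).$$

This expression does not depend on $t$. For fixed $s$, as $d\to\infty$,

$$\log\Gamma=\beta\Big\langle\frac{U^{\mathsf T}U'}{\sqrt d},\frac{V^{\mathsf T}V'}{\sqrt d}\Big\rangle-\frac{\beta^2}{2d^2}\sum_{i,j}P_{ij}^2P_{ij}'^2+O_s(1/d).$$

By the central limit theorem, the two normalized matrices converge in law to independent $s\times s$ standard Gaussian matrices. The variables $P_{ij}^2P_{ij}'^2$ are bounded and have mean $s^2$. Two of them are independent unless they share a row or a column, so their average tends to $s^2$ in probability.

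For large $d$, we have $0\le\Gamma\le e^{\beta\langle P,P'\rangle/d}$. Lemma 8 with $2\beta$ therefore bounds the second moment of $\Gamma\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}$ uniformly in $d$. By uniform integrability,

$$1+\chi^2\longrightarrow(1-\beta^2)^{-s^2/2}e^{-\beta^2s^2/2}\le e^{\beta^4s^2/2}=e^{\beta_1^4/2}.$$

For small $\beta_1$ and large $d_0$, the total variation distance is thus at most $1/8$, for every $s\le K^2$.

This distance is the average, over $N\sim\mathrm{Bin}(d^2,t/d^2)$, of the distance for exactly $N$ revealed entries. The latter is nondecreasing in $N$, and $\mathbb P(N\ge t)\ge1/2$. So the distance for exactly $t$ entries is at most $1/4$.

*Step 2: the strategy misses the hidden matrix.* Let $\mathbb P_0$ be the law when all matrices are zero. Choose $k$ with $\mathbb E_0T_k\le n/K$, so that $\mathbb P_0(T_k\le t)\ge7/8$. Put $r_k=s$, and $r_j=1$ for $j\ne k$.

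If $\mathbb P_0(\|\widehat M^k\|_F^2\ge\epsilon)\ge3/8$, the zero problem has risk at least $3\epsilon/8$.

Otherwise, the event $\{T_k\le t,\ \|\widehat M^k\|_F^2<\epsilon\}$ has $\mathbb P_0$-probability at least $1/2$. It depends on table $k$ only through its first $t$ revealed entries. By Step 1, it has probability at least $1/4$ when $M^k\sim\Pi$, and on it the loss is at least $\epsilon$.

In both cases, some problem in $\mathcal P(r)$ has risk at least $\epsilon/4\ge cK\sqrt s\,d^3/n$. Since $H(r)=d^3(K-1+s^\rho)^{1/\rho}\le4sd^3$, this risk is at least

$$c\,\frac K{\sqrt s}\,\frac{H(r)}n\ge cK^{\frac{p-1}{2p}}\,\frac{H(r)}n.\qquad∎$$
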